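# Large p Small n: A Short Proof of the Generalized Hotelling's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Generalized Hotelling's Theorem of Secchi, Stamm and Vantini concerns normal samples of fixed size $n$ and diverging dimension $p$. Under regularity assumptions on the covariance matrix $\Sigma_p$, it gives a chi-square limit for the Moore-Penrose version of $T^2$, rescaled by a coefficient depending on $\Sigma_p$. We prove it from one exact factorization and two second-moment computations, with $\operatorname{tr}\Sigma_p^4/(\operatorname{tr}\Sigma_p^2)^2\to0$ as the only regularity assumption. A separate argument shows that this assumption is necessary, so the short proof covers every sequence of nonzero covariance matrices for which the chi-square limit holds.

**Key words:** Hotelling's $T^2$, Moore-Penrose inverse, Singular Wishart matrix.

## 1 Introduction

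In genetics, imaging and the study of curves, thousands of measurements may be taken on a handful of subjects. The sample covariance matrix of such data is singular, and Hotelling's $T^2$ cannot be computed. A natural remedy is to use the Moore-Penrose inverse instead of the ordinary one. Srivastava (2007) studied the resulting statistic for normal data, obtaining its exact law for spherical covariances and, for more general ones, limits in which both the dimension $p$ and the sample size $n$ diverge.

Secchi, Stamm and Vantini (2010) announced a chi-square limit with $n$ fixed, which they called the Generalized Hotelling's Theorem. They describe its proof as quite technical, and note that it needs regularity assumptions on $\Sigma_p$, which the announcement does not list. Their detailed treatment is in Secchi et al. (2011, 2013).

This paper gives a short and self-contained proof of that theorem under the assumption $\operatorname{tr}\Sigma_p^4/(\operatorname{tr}\Sigma_p^2)^2\to0$. The matrix $\Sigma_p$ may be singular, its eigenvalues may be unbounded, and its normalized traces need not converge. We also prove that the chi-square limit implies this assumption. Hence any regularity assumptions under which the theorem is true imply ours, and the simplification loses no generality.

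Characterizations of the classical limits of $T^2$ have recently been obtained by Li, Pan and Zhou (2026) and by Wang and Zhou (2026). They concern the tails of non-normal data when $n\to\infty$ and $p<n$. We do not know of an earlier converse for fixed $n$.

Section 2 reviews the classical theory and the earlier ideas on which we draw. Section 3 contains the theorem, its proof and its converse. Section 4 applies them to some covariance models.

## 2 Hotelling's Theorem and Its Generalization: State of the Art

Throughout, $\Sigma_p$ is a nonzero positive semi-definite $p\times p$ matrix. We write $\mathrm{Wishart}_p(\Sigma_p,m)$ for the law of $YY'$, where the $m$ columns of $Y$ are independent $N_p(0,\Sigma_p)$ vectors. The model is

- (i) $X\sim N_p(\mu_p,\Sigma_p)$;
- (ii) $W\sim\mathrm{Wishart}_p(\Sigma_p,m)$;
- (iii) $X$ is independent of $W$.

If $W$ is instead normalized to have mean $\Sigma_p$, the statements below apply to $mW$.

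**Theorem 1 (Hotelling's Theorem).** *Under (i)–(iii), if $\Sigma_p$ is invertible and $m\ge p$, then*
$$\frac{m-p+1}{p}\,(X-\mu_p)'W^{-1}(X-\mu_p)\sim F(p,m-p+1).$$

We do not use this result, but we borrow the first step of its textbook proof, which is to condition on $X$ (see Muirhead, 1982).

For $p>m$, the arguments of Srivastava (2007) and Secchi et al. (2013) go through the sample principal components. We outline them from memory and for comparison only. One writes $W=ELE'$, where $L$ holds the nonzero eigenvalues and the columns of $E$ are their eigenvectors. One then conditions on $W$ and standardizes $E'(X-\mu_p)$ by the random matrix $(E'\Sigma_pE)^{-1/2}$. This calls for a limit for $L$ and a limit for $E'\Sigma_pE$. The second is the delicate one, because it describes how the sample eigenvectors lie relative to $\Sigma_p$.

Conditioning on $X$ removes that step. Given $X$, the $m$ inner products of $X-\mu_p$ with the columns of $Y$ are already independent normal variables with a common variance. A single scalar standardizes them, and that scalar is an explicit quadratic form in $X$.

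Two further ingredients are known. The convergence of the normalized Gram matrix $Y'Y/\operatorname{tr}\Sigma_p$ to the identity, which we reprove in a line, is the geometric representation of Hall, Marron and Neeman (2005) and Ahn et al. (2007). Our assumption on $\Sigma_p$ is the one used by Chen and Qin (2010) for a statistic involving no matrix inverse, and its eigenvalue form goes back to Bai and Saranadasa (1996). Under the same assumption and with $n$ fixed, Li (2022) obtains the joint asymptotic normality of inner products of possibly non-normal observations from a martingale central limit theorem. For normal data we shall need no central limit theorem.

## 3 A Short Proof for Large p Small n Data

Let $A^+$ denote the Moore-Penrose inverse of a positive semi-definite matrix $A$, obtained by inverting its nonzero eigenvalues. Let $\chi^2_{1-\alpha}(m)$ be the $(1-\alpha)$-quantile of $\chi^2(m)$. Set
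$$\varepsilon_p=\frac{\operatorname{tr}\Sigma_p^2}{(\operatorname{tr}\Sigma_p)^2},\qquad
\delta_p=\frac{\operatorname{tr}\Sigma_p^4}{(\operatorname{tr}\Sigma_p^2)^2},\qquad
Q_p=\frac{(\operatorname{tr}\Sigma_p)^2}{\operatorname{tr}\Sigma_p^2}\,(X-\mu_p)'W^+(X-\mu_p).$$

**Theorem 2 (Generalized Hotelling's Theorem).** *Fix $m\ge1$. Suppose that (i)–(iii) hold for every $p$, and that*

- *(iv) $\delta_p\to0$ as $p\to\infty$.*

*Then $Q_p$ converges in distribution to $\chi^2(m)$. Equivalently,*
$$\lim_{p\to\infty}P\left[Q_p\le\chi^2_{1-\alpha}(m)\right]=1-\alpha\qquad\text{for every }\alpha\in(0,1).$$

**Corollary 1 (Generalized Hotelling's Corollary).** *Fix $n\ge2$. Let $\bar X$ and $S$ be the sample mean and the unbiased sample covariance matrix of $n$ independent $N_p(\mu_p,\Sigma_p)$ vectors. Under (iv), for every $\alpha\in(0,1)$,*
$$\lim_{p\to\infty}P\left[\frac{n(\operatorname{tr}\Sigma_p)^2}{(n-1)\operatorname{tr}\Sigma_p^2}\,(\bar X-\mu_p)'S^+(\bar X-\mu_p)\le\chi^2_{1-\alpha}(n-1)\right]=1-\alpha .$$

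*Proof of Theorem 2.* Write $\Sigma=\Sigma_p$. We may take $\mu_p=0$ and $W=YY'$, where $X$ and the columns $Y_1,\dots,Y_m$ of $Y$ are independent $N_p(0,\Sigma)$ vectors. Since $X'\Sigma X>0$ almost surely, we can define
$$R=\frac{X'\Sigma X}{\operatorname{tr}\Sigma^2},\qquad G=\frac{Y'Y}{\operatorname{tr}\Sigma},\qquad Z=\frac{Y'X}{\sqrt{X'\Sigma X}}.$$
Every matrix $Y$ satisfies $(YY')^+=Y[(Y'Y)^+]^2Y'$, since for a singular value decomposition $Y=\sum d_iu_iv_i'$ with $d_i>0$ both sides equal $\sum d_i^{-2}u_iu_i'$. Therefore
$$Q_p=R\,\|G^+Z\|^2. \tag{1}$$

Given $X$, the variables $Y_j'X$ are independent $N(0,X'\Sigma X)$. Hence $Z\sim N_m(0,I_m)$ exactly, for every $p$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. Then $X'\Sigma X$ is distributed as $\sum\lambda_i^2\zeta_i$ and $Y_j'Y_j$ as $\sum\lambda_i\zeta_i$, where the $\zeta_i$ are independent $\chi^2(1)$ variables, of mean 1 and variance 2. For $j\ne k$ we have $\mathbb E(Y_j'Y_k)^2=\mathbb E\,Y_k'\Sigma Y_k=\operatorname{tr}\Sigma^2$. With $\|\cdot\|_F$ the Frobenius norm, it follows that
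$$\mathbb E(R-1)^2=2\delta_p,\qquad \mathbb E\|G-I_m\|_F^2=m(m+1)\,\varepsilon_p. \tag{2}$$
Hölder's inequality $\sum\lambda_i^2\le(\sum\lambda_i)^{2/3}(\sum\lambda_i^4)^{1/3}$ says that
$$\varepsilon_p\le\delta_p. \tag{3}$$

So (iv) gives $R\to1$ and $G\to I_m$ in probability. Near $I_m$ the Moore-Penrose inverse is the ordinary inverse, so $G^+\to I_m$ in probability too. By (1) and Slutsky's theorem, the law of $Q_p$ converges to that of $\|Z\|^2$, which is $\chi^2(m)$. ∎

*Proof of Corollary 1.* Arrange the observations minus $\mu_p$ as the columns of a $p\times n$ matrix. Multiply it on the right by an orthogonal matrix whose last column is $n^{-1/2}(1,\dots,1)'$. The new columns $Y_1,\dots,Y_n$ are independent $N_p(0,\Sigma_p)$ vectors, with $Y_n=\sqrt n(\bar X-\mu_p)$ and $\sum_{j<n}Y_jY_j'=(n-1)S$. Apply Theorem 2 with $m=n-1$ to the centered vector $Y_n$ and to $W=(n-1)S$, for which $W^+=S^+/(n-1)$. ∎

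When the coefficient $(\operatorname{tr}\Sigma_p)^2/\operatorname{tr}\Sigma_p^2$ is known and (iv) holds, the inequality in Corollary 1 defines a confidence region for $\mu_p$ of asymptotic level $1-\alpha$. Rejecting a hypothesized mean outside that region gives a test of asymptotic size $\alpha$. These are the procedures of Secchi et al. (2010). As in their theorem, no claim is made here about an estimated coefficient.

The proof of the Generalized Hotelling's Theorem is now complete. The next result serves only to show that it has been proved at full strength.

**Theorem 3 (Necessity of the assumption).** *Fix $m\ge1$ and suppose that (i)–(iii) hold for every $p$. If $Q_p$ converges in distribution to $\chi^2(m)$, then (iv) holds.*

*Proof.* We keep the notation of the proof of Theorem 2, noting that (1) and (2) were derived without (iv). Put
$$H=\frac{Y'\Sigma Y}{\operatorname{tr}\Sigma^2},\qquad M=G^+HG^+ .$$
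By (1), $Q_p$ is the squared norm of $G^+Y'X/\sqrt{\operatorname{tr}\Sigma^2}$, whose law given $Y$ is $N_m(0,M)$. Hence $Q_p$ is distributed as $\sum_{j=1}^m\theta_j\zeta_j$. Here $\theta_1\ge\dots\ge\theta_m\ge0$ are the eigenvalues of $M$, and the $\zeta_j$ are $\chi^2(1)$ variables independent of each other and of $M$.

*Step 1: $M\to I_m$ in probability.* The vectors $\theta=(\theta_1,\dots,\theta_m)$ form a tight sequence, because
$$P[\theta_1>t]\,P[\zeta_1>1]\le P[Q_p>t]\qquad(t>0).$$
Let $\theta^*$ be any subsequential limit in distribution, taken independent of the $\zeta_j$. Then $U=\sum\theta_j^*\zeta_j\sim\chi^2(m)$.

For $0<s<1/2$ we have $\mathbb Ee^{sU}<\infty$, whereas $\mathbb Ee^{sc\zeta_1}=\infty$ for every constant $c\ge1/(2s)$. Thus $\theta_1^*<1/(2s)$ almost surely. Letting $s\uparrow1/2$ shows that all the $\theta_j^*$ are at most 1 almost surely. Since $\sum\mathbb E\theta_j^*=\mathbb EU=m$, they all equal 1 almost surely. So $\theta\to(1,\dots,1)$ in probability, which proves the claim because $M$ is symmetric.

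*Step 2: $\varepsilon_p\to0$.* Each diagonal entry of $G$ or $H$ is a convex combination of $\chi^2(1)$ variables, and both matrices are positive semi-definite. Hence every moment of every entry is bounded uniformly in $p$. In particular, any fixed polynomial in these entries is uniformly integrable.

By Step 1, with probability tending to one $M$ is invertible, and then so is $G$. On that event $G^2-H=G(I_m-M)G$. Since $G$ is tight,
$$G^2-H\to0\quad\text{in probability.} \tag{4}$$
Now $\mathbb EG=\mathbb EH=I_m$, so (2), (4) and uniform integrability give
$$m(m+1)\,\varepsilon_p=\mathbb E\operatorname{tr}(G^2-H)\to0.$$

*Step 3: $\delta_p\to0$.* By Step 2 and (2), $G\to I_m$ in probability, and so $H\to I_m$ in probability by (4). The entry $H_{11}$ has the law of $R$. By (2) and uniform integrability, $2\delta_p=\mathbb E(H_{11}-1)^2\to0$. ∎

The statistic in Corollary 1 has exactly the law of $Q_p$ with $m=n-1$, so (iv) is necessary for the conclusion of the corollary as well.

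## 4 An Application to Some Covariance Models

Theorems 2 and 3 reduce the validity of the chi-square limit to a computation on the spectrum. Let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma_p$. Since $\lambda_{\max}^4\le\operatorname{tr}\Sigma_p^4\le\lambda_{\max}^2\operatorname{tr}\Sigma_p^2$, assumption (iv) is equivalent to
$$\lambda_{\max}^2/\operatorname{tr}\Sigma_p^2\to0 .$$

- **Convergent normalized traces.** Suppose that $\operatorname{tr}\Sigma_p^k/p\to a_k\in(0,\infty)$ for $k=1,\dots,4$, as is customary in this literature. Then $\delta_p=O(1/p)$ and the limit holds. By Slutsky's theorem, the coefficient in $Q_p$ may be replaced by $p\,a_1^2/a_2$. This case includes $\Sigma_p=\sigma^2I_p$.

- **One large eigenvalue.** For $\Sigma_p=\operatorname{diag}(p^\beta,1,\dots,1)$ with $\beta\ge0$, the limit holds if and only if $\beta<1/2$. At $\beta=1/2$ we have $\operatorname{tr}\Sigma_p/p\to1$ and $\operatorname{tr}\Sigma_p^2/p\to2$, but $\delta_p\to1/4$. Convergence of the first two normalized traces is therefore not enough.

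- **Functional data on a refining grid.** Let $[\Sigma_p]_{ij}=K(i/p,j/p)$, where $K$ is a continuous covariance function on $[0,1]^2$ that is not identically zero. Then $\Sigma_p\ne0$ for large $p$, and convergence of Riemann sums gives
$$\varepsilon_p\to\frac{\int_0^1\int_0^1K(s,t)^2\,ds\,dt}{\left(\int_0^1K(t,t)\,dt\right)^2}>0 .$$
By (3), assumption (iv) fails, so $Q_p$ does not converge in distribution to $\chi^2(m)$.

Since $\varepsilon_p$ is unchanged by rescaling $\Sigma_p$, the last case includes the Brownian covariance $[\Sigma_p]_{ij}=\sigma^2\min(i,j)$ mentioned by Secchi et al. (2010), for which $\varepsilon_p\to2/3$. Thus the regularity assumptions to which they allude cannot be dropped, and refining the grid does not by itself justify the chi-square calibration for functional data.
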